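# A Short Hold-Out Proof of the Generalization Error Bound for Locally Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally linear support vector machines (LLSVMs) satisfy a data-dependent generalization error bound due to Wang, Zhang, Fan and Ye. Its proof, like the textbook proof for a single hyperplane, rests on McDiarmid's inequality, symmetrization with a ghost sample, and the contraction lemma. We give a proof that uses none of these results. We select the classifier that overfits most on a random half of the sample and test it on the other half. The only concentration tool is Hoeffding's lemma for one bounded random variable, which we also prove. The bound is obtained under the original assumptions, with the same complexity term and a smaller confidence term.

## 1 Introduction

An LLSVM divides the input space into regions and uses one linear classifier in each. Wang *et al.* [Wang *et al.*, 2015, Theorem 2] bound its expected risk in terms of its empirical risk and the norms of the training samples in each region. Their argument is short on the page because two cited results, the Rademacher theorem and the contraction lemma, do most of the work. Earlier proofs of bounds of this kind fall into two groups.

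The first group uses Rademacher complexity [Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002]. McDiarmid's inequality compares the largest gap between expected and empirical risk with its mean. A ghost sample bounds this mean by an expected Rademacher complexity, and McDiarmid's inequality is used again to return to the observed sample. The contraction lemma [Ledoux and Talagrand, 1991; Meir and Zhang, 2003], proved by induction over the samples, then removes the loss. The two concentration steps can be merged, as Bartlett *et al.* [Bartlett *et al.*, 2002] do for the maximum discrepancy. This is the simplest earlier route that we know, and the Rademacher approach remains standard in current texts [Mohri *et al.*, 2018; Bandeira *et al.*, 2026].

The second group uses more of the geometry of the problem. It includes random discretization [Grønlund *et al.*, 2020; Larsen and Schalburg, 2025], stability and perturbation analysis [Bousquet and Elisseeff, 2002; Raginsky and Recht, 2026], and the counting of deleted constraints [Hanneke and Kontorovich, 2026]. These methods can give faster rates, but their bounds either have unspecified constants or concern the output of a particular algorithm. They do not give the statement considered here.

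We replace the machinery of the first group by one auxiliary classifier. This has three advantages. Firstly, the classifier does not depend on the held-out samples, so concentration is needed only for sums of independent variables. Secondly, moving a sample into the selected half cannot lower the classifier's margin on that sample, so the loss can be removed without induction. Thirdly, the complexity term is computed on the observed sample from the start and never has to be compared with its mean.

Several ingredients are borrowed. Bounding an average of dependent sums by convexity goes back to [Hoeffding, 1963], and was applied to hold-out estimates in [Blum *et al.*, 1999]. Sample splitting is used to bound expected suprema in [Bartlett *et al.*, 2002; Tolstikhin *et al.*, 2015], where a bounded differences argument is still required. Pairing the two values of a sign comes from the proof of the contraction lemma, and comparing two optimality inequalities is familiar from stability analysis. The final norm estimate is the standard one, also used by Wang *et al.* Our contribution is the choice of a single maximizer for which these elementary steps give the whole theorem.

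Section 2 describes the auxiliary classifier, and Section 3 proves the bound. Section 4 compares the proof with the standard one, and Section 5 concludes.

## 2 Description of the Auxiliary Classifier

We use the following symbols.

- $(\mathbf{x}_i,y_i)$, $i=1,\dots,n$: independent samples from a distribution $D$ on $\mathcal Z\times\{-1,1\}$, where $\mathcal Z\subseteq\mathbb R^d$. We write $\tilde{\mathbf x}=[\mathbf x^\top\ 1]^\top$. No bound or moment condition is placed on $\mathbf x$.
- $\mathcal Z_1,\dots,\mathcal Z_\kappa$: a fixed measurable partition of $\mathcal Z$. The constants $B,r>0$ are also fixed.
- $\mathfrak F$: the class of LLSVMs, given by $f(\mathbf x)=\langle\tilde{\mathbf w}_t,\tilde{\mathbf x}\rangle$ for $\mathbf x\in\mathcal Z_t$, with $\|\tilde{\mathbf w}_t\|\le B$ for every $t$.
- $\phi(u)=\min(1,\max(0,1-u/r))$: the soft loss. It is nonincreasing and $1/r$-Lipschitz, with values in $[0,1]$.
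- $\ell_i(f)=\phi(y_if(\mathbf x_i))$ and $L_{emp}(f)=\frac1n\sum_i\ell_i(f)$: the loss on sample $i$ and the empirical risk.
- $L(f)=\mathbb P_D(yf(\mathbf x)\le0)$ and $L_s(f)=\mathbb E_D\,\phi(yf(\mathbf x))$: the expected $0/1$ and soft risks. They satisfy $L\le L_s$.
- $\mathbb E_\sigma$: the average over all $\sigma\in\{-1,1\}^n$, with the sample held fixed. Plain $\mathbb E$ and $\mathbb P$ refer to the draw of the sample.

A sign vector $\sigma$ splits the data: sample $i$ is *selected* if $\sigma_i=1$ and *held out* if $\sigma_i=-1$. Given a fixed finite list $\mathfrak G$ of members of $\mathfrak F$, let $f_\sigma$ be the first member of the list that maximizes

$$
J_\sigma(f)=nL_s(f)-2\sum_{i:\,\sigma_i=1}\ell_i(f). \tag{1}
$$

Thus $f_\sigma$ has a large expected risk but a small loss on the selected samples. It is a measurable function of the selected samples alone. It also depends on $D$, which is harmless because it is used only in the proof.

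## 3 Generalization Error Bound for LLSVMs

We first recall the one classical estimate that is needed.

**Theorem 1.** *(Hoeffding's lemma) [Hoeffding, 1963] If a random variable $\xi$ takes values in $[0,1]$, then $\mathbb E\,e^{\lambda(\mathbb E\xi-\xi)}\le e^{\lambda^2/8}$ for every real $\lambda$.*

*Proof.* The logarithm $\psi(\lambda)$ of the left side satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the law reweighted in proportion to $e^{-\lambda\xi}$. This variance is at most $1/4$ because $|\xi-\frac12|\le\frac12$. Hence $\psi(\lambda)\le\lambda^2/8$. □

**Theorem 2.** *Let $\delta\in(0,1)$ and put*

$$
Q=\sum_{t=1}^{\kappa}\Big(\sum_{i:\,\mathbf x_i\in\mathcal Z_t}\tilde{\mathbf x}_i^\top\tilde{\mathbf x}_i\Big)^{1/2}.
$$

*With probability at least $1-\delta$, all $f\in\mathfrak F$ simultaneously satisfy*

$$
L_s(f)\le L_{emp}(f)+\frac{2BQ}{nr}+2\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac1{2\sqrt n}, \tag{2}
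$$

*and therefore also the bound of [Wang et al., 2015],*

$$
L(f)\le L_{emp}(f)+\frac{2BQ}{nr}+3\sqrt{\frac{\ln(2/\delta)}{2n}}. \tag{3}
$$

*Proof.* Since $L\le L_s$ and $\ln(2/\delta)>\frac12$, (2) implies (3).

It suffices to prove (2) for every finite list $\mathfrak G$. Indeed, take a sequence in $\mathfrak F$ whose weights are dense among the admissible weights. The events that (2) holds for its first $m$ members decrease with $m$. If each has probability at least $1-\delta$, so does their intersection. On that intersection (2) holds throughout $\mathfrak F$, because $L_{emp}$ and, by bounded convergence, $L_s$ are continuous in the weights.

Fix $\mathfrak G$. Each sample is selected by half of the sign vectors, so every $f\in\mathfrak G$ satisfies

$$
n\big(L_s(f)-L_{emp}(f)\big)=\mathbb E_\sigma J_\sigma(f)\le\mathbb E_\sigma J_\sigma(f_\sigma). \tag{4}
$$

We split the maximum into three terms:

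$$
J_\sigma(f_\sigma)=2\underbrace{\sum_{i:\,\sigma_i=-1}\big(L_s(f_\sigma)-\ell_i(f_\sigma)\big)}_{H_\sigma}
\;+\;2\underbrace{\sum_i(-\sigma_i)\,\ell_i(f_\sigma)}_{M_\sigma}
\;+\;\underbrace{L_s(f_\sigma)\sum_i\sigma_i}_{U_\sigma}. \tag{5}
$$

On the right, a selected index contributes $L_s-2\ell_i$ and a held-out index contributes $L_s$, in agreement with (1).

**Step 1: The hold-out term.** Fix $\sigma$ and condition on the selected samples. Then $f_\sigma$ is fixed, and the held-out losses are independent, lie in $[0,1]$ and have mean $L_s(f_\sigma)$. Theorem 1 gives $\mathbb E\,e^{\lambda H_\sigma}\le e^{n\lambda^2/8}$. By convexity,

$$
\mathbb E\,e^{\lambda\mathbb E_\sigma H_\sigma}\le\mathbb E_\sigma\mathbb E\,e^{\lambda H_\sigma}\le e^{n\lambda^2/8}.
$$

For $a>0$, Markov's inequality with $\lambda=4a/n$ gives $\mathbb P(\mathbb E_\sigma H_\sigma>a)\le e^{-2a^2/n}$. Hence, with probability at least $1-\delta$,

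$$
\mathbb E_\sigma H_\sigma\le\sqrt{n\ln(1/\delta)/2}. \tag{6}
$$

The other two steps hold for every sample.

**Step 2: The margin term.** Fix $i$ and all signs except $\sigma_i$. Let $g$ and $h$ be the classifiers $f_\sigma$ for $\sigma_i=-1$ and $\sigma_i=1$ respectively. If $J$ is the objective maximized by $g$, then $h$ maximizes $J-2\ell_i$, so

$$
0\le J(g)-J(h)\le2\big(\ell_i(g)-\ell_i(h)\big).
$$

If $\ell_i(g)=\ell_i(h)$, then both classifiers maximize both objectives, and $g=h$ because we always take the first maximizer. Otherwise $\ell_i(g)>\ell_i(h)$, and $y_ih(\mathbf x_i)>y_ig(\mathbf x_i)$ because $\phi$ is nonincreasing. In either case the Lipschitz bound holds without an absolute value:

$$
\ell_i(g)-\ell_i(h)\le\frac{y_ih(\mathbf x_i)-y_ig(\mathbf x_i)}{r}.
$$

Halving this inequality, averaging over the other signs and summing over $i$ gives the first inequality in

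$$
\mathbb E_\sigma M_\sigma
\le\frac1r\,\mathbb E_\sigma\sum_i\sigma_iy_if_\sigma(\mathbf x_i)
\le\frac Br\sum_{t=1}^\kappa\mathbb E_\sigma\Big\|\sum_{i:\,\mathbf x_i\in\mathcal Z_t}\sigma_iy_i\tilde{\mathbf x}_i\Big\|
\le\frac{BQ}{r}. \tag{7}
$$

The second is the Cauchy–Schwarz inequality in each region. The third holds because, for any fixed vectors $\mathbf v_i$,

$$
\Big(\mathbb E_\sigma\Big\|\sum_i\sigma_i\mathbf v_i\Big\|\Big)^2\le\mathbb E_\sigma\Big\|\sum_i\sigma_i\mathbf v_i\Big\|^2=\sum_i\|\mathbf v_i\|^2. \tag{8}
$$

**Step 3: The imbalance term.** The signs have mean zero and $|L_s-\frac12|\le\frac12$, so (8) with $\mathbf v_i=1$ gives

$$
\mathbb E_\sigma U_\sigma=\mathbb E_\sigma\Big[\big(L_s(f_\sigma)-\tfrac12\big)\sum_i\sigma_i\Big]\le\frac{\sqrt n}{2}. \tag{9}
$$

Average (5) over $\sigma$ and insert (6), (7) and (9). By (4), dividing by $n$ gives (2). □

**Remark 1.** The partition is part of the definition of the function class, both here and in [Wang *et al.*, 2015]. It cannot be chosen freely after seeing the data. For example, let $\mathbf x$ be uniform on $[0,1]$, let $y$ be an independent fair sign, and take $B=r=1$. Let $\mathcal Z_1$ consist of the positive training points and let $\mathcal Z_2$ be its complement. The classifier equal to $1$ on $\mathcal Z_1$ and $-1$ on $\mathcal Z_2$ almost surely has $L_{emp}=0$ and $L=\frac12$. Since $Q\le2\sqrt n$, it violates (3) for large $n$.

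## 4 Comparison with the Standard Proof

Table 1 lists what each proof requires once its citations are unfolded. Both proofs use Hoeffding's lemma, Markov's inequality and the estimate (8).

Table 1: The remaining ingredients of the two proofs.

| Task | Rademacher proof | Present proof |
|---|---|---|
| Concentration | McDiarmid's inequality, through a martingale | Independent sums and convexity |
| Uniformity over the class | Ghost sample and symmetrization | One maximizer, (4), (5) and (9) |
| Passing to the observed complexity | Bounded differences for the Rademacher average | Not needed |
| Removing the loss | Contraction lemma, by induction over the samples | One comparison of two maximizers |

The work of the standard proof has not been moved into Theorem 1, since that lemma is already the first step in the usual proof of McDiarmid's inequality. There are two reasons for the saving. Inequality (4) holds for every sample, so we never need to show that a supremum is close to its mean. Also, the soft loss is monotone, so the same $f_\sigma$ serves for all indices in Step 2. The usual contraction argument changes the objective, and with it the maximizer, once for each index.

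## 5 Conclusions

We proved the generalization error bound for LLSVMs at full strength by testing the worst classifier for a random half of the data on the remaining half. Its objective value splits into a hold-out error, a margin term and an imbalance term, each of which is bounded in a few lines. The proof of (2) applies unchanged to any nonincreasing $1/r$-Lipschitz loss with values in $[0,1]$. For $\kappa=1$ it gives the classical margin bound for linear classifiers.

## References

[Bandeira *et al.*, 2026] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[Bartlett and Mendelson, 2002] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Bartlett *et al.*, 2002] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

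[Blum *et al.*, 1999] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of the 12th Annual Conference on Computational Learning Theory*, 1999.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[Grønlund *et al.*, 2020] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. arXiv:2006.02175, 2020.

[Hanneke and Kontorovich, 2026] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Koltchinskii and Panchenko, 2002] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

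[Larsen and Schalburg, 2025] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[Mohri *et al.*, 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. Second edition, MIT Press, 2018.

[Raginsky and Recht, 2026] M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

[Tolstikhin *et al.*, 2015] I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard. Permutational Rademacher complexity: A new complexity measure for transductive learning. arXiv:1505.02910, 2015.

[Wang *et al.*, 2015] D. Wang, X. Zhang, M. Fan, and X. Ye. An efficient classifier based on hierarchical mixing linear support vector machines. In *Proceedings of the 24th International Joint Conference on Artificial Intelligence*, 2015.
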